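\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}

\title{An Elementary Consistency Proof for Tikhonov Regularized
Kernel Estimators in Statistical Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized kernel methods with a convex loss are consistent in the Hilbert
space norm for statistical inverse problems. This was proved by Hable (2013)
with subdifferential calculus, a Donsker theorem, and weak compactness. This
article derives the theorem from one elementary inequality: a strongly convex
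function grows quadratically away from its minimizer. The inequality is used
to compare two regularization parameters, two consecutive sample sizes, and
the sample with the population. No derivative or subgradient is taken, and
no compactness argument is needed.

The proof is self-contained and covers the largest possible range of
regularization parameters. It also yields Hable's rates of convergence for
the risk and for the estimator, with better exponents.
\end{abstract}

\section{Introduction}

In inverse regression, a function $f_0$ is to be recovered from independent
copies $(Z_1,Y_1),\dots,(Z_n,Y_n)$ of a pair satisfying
\begin{equation}\label{model}
  Y\;=\;(Af_0)(Z)+s(Z)\varepsilon .
\end{equation}
The linear operator $A$ is known but usually has no bounded inverse, and the
scale function $s$ is unknown. Given a reproducing kernel Hilbert space
(RKHS) $H$ and a convex loss $L$, the Tikhonov regularized estimator is
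\begin{equation}\label{estimator}
  \hat f_{n,\lambda}\;=\;\arg\min_{f\in H}
  \Bigg(\frac1n\sum_{i=1}^n L\big(Z_i,Y_i,(Af)(Z_i)\big)
  +\lambda\|f\|_H^2\Bigg).
\end{equation}
The main theorem of \citet[Theorem 3.1]{Hable} says that, if the risk has a
minimizer in $H$ and $\lambda_n$ tends to zero slowly enough, then
$\hat f_{n,\lambda_n}$ converges in probability, in the $H$-norm, to a
minimizer. The loss may have kinks, the minimizer need not be unique, and
the data need not follow (\ref{model}).

Hable's proof has three parts. A general representer theorem describes the
population version of (\ref{estimator}) by a measurable family of
subgradients. This rests on the formula for the subdifferential of an
integral functional and on the chain and sum rules. The stochastic error is
then controlled by entropy bounds and a Donsker theorem for changing
classes. Finally, the deterministic error is treated by weak compactness.

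The second part can be shortened by known means. An inverse problem is
equivalent to a direct one with another kernel \citep{BM}, so an inequality
for $H$-valued averages can replace the Donsker theorem.
\citet{CSV} develop a consistency theory along these lines, even in Banach
spaces. This route keeps the general representer theorem and the weak
compactness argument; see \citet[Theorems 5.8, 5.9, and 5.17]{SC}. For
differentiable losses, a short gradient argument bounds the stochastic error
\citep{Milz}, but this excludes the hinge, absolute deviation, and pinball
losses, all of which the theorem covers.

The present article removes all three parts. If $F-\gamma\|\cdot\|_H^2$ is
convex and $g$ minimizes $F$, then
\begin{equation}\label{growth}
  \gamma\|f-g\|_H^2\;\le\;F(f)-F(g).
\end{equation}
Applied to two values of $\lambda$, this shows that the population solutions
satisfy the Cauchy criterion as $\lambda\to0$. For the stochastic error, we
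look at a single real random variable: the amount by which the penalized
loss at a new observation drops when that observation joins the sample. One
application of (\ref{growth}) bounds this variable from above, and another
bounds its mean from below by $\lambda$ times the mean squared error.
Markov's inequality finishes the proof.

The individual devices have precedents. The comparison of neighboring
samples is the stability argument of \citet{BE}, in the leave-one-out form
of \citet{Zhang}. The closest earlier result is the excess risk bound of
order $1/(n\lambda)$ for strongly convex, uniformly Lipschitz losses in
\citet{SSSS}; \citet{LT} obtain such bounds in $\mathbb{R}^d$ without a
uniform Lipschitz constant. Deducing the Cauchy property of regularized
solutions from a bounded monotone quantity is an idea found in \citet{CP}.
Confining a convex criterion to a ball is standard; compare \citet{HP}. The
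contribution here is to show that these devices, each proved below in a few
lines, suffice for the whole theorem and for the rates that accompany it.

Section \ref{sec-setup} fixes the setting. Section \ref{sec-results} states
the consistency theorem (Theorem \ref{thm-consistency}) and the rates
(Theorems \ref{thm-risk} and \ref{thm-rate}) and checks that they contain
Hable's statements. Section \ref{sec-examples} shows that the conditions on
$\lambda_n$ are necessary. The proofs are collected in the appendix.

\section{Regularized Kernel Methods in Inverse Problems}\label{sec-setup}

Two assumptions are in force throughout.

\begin{assumption}\label{ass-setting}
$P$ is a Borel probability measure on $\Z\times\Y$, with $\Z$ Polish and
$\Y\subset\mathbb{R}$ closed, and $(Z_i,Y_i)$, $i\in\mathbb{N}$, are
independent with law $P$. The space $H$ is a separable RKHS on a set $\X$,
and $A:H\to\mathcal{C}_b(\Z)$ is linear and continuous, with norm $\|A\|$.
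The loss $L:\Z\times\Y\times\mathbb{R}\to[0,\infty)$ is continuous, and it
is convex in its last argument.
\end{assumption}

\begin{assumption}\label{ass-loss}
The function $(z,y)\mapsto L(z,y,0)$ is $P$-integrable. For every $a\ge0$,
there is a nonnegative $b_a\in\mathcal{L}_2(P)$ such that, for all $(z,y)$,
\[
  |L(z,y,t_1)-L(z,y,t_2)|\;\le\;b_a(z,y)\,|t_1-t_2|
  \qquad\forall\,t_1,t_2\in[-a,a].
\]
\end{assumption}

These conditions follow from Assumptions 2.1 and 2.2 of \citet{Hable}.
There, $H$ has a smooth kernel on a compact subset of $\mathbb{R}^d$ and is
therefore separable, $L(z,y,0)$ has an integrable majorant, and
$b_a(z,y)=b_0'(y)+b_1'a^p$ with $b_0'$ square integrable and $p\in[0,1]$.
His further condition that $A$ be continuous on $\mathcal{C}_b(\X)$ is not
needed here.

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $H$. The
risk, its infimum, and the regularized risk are
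\[
  \R(f)=\int L\big(z,y,(Af)(z)\big)\,dP,\qquad
  \R^*=\inf_{f\in H}\R(f),\qquad
  \R_\lambda(f)=\R(f)+\lambda\|f\|^2 .
\]
On the ball $\|f\|\le r$, the convex map $f\mapsto L(z,y,(Af)(z))$ has
Lipschitz constant $\|A\|\,b_{r\|A\|}(z,y)$. Hence $\R$ is finite, convex,
and continuous.

\begin{theorem}\label{thm-existence}
For every $\lambda>0$, the regularized risk $\R_\lambda$ has a unique
minimizer $f_\lambda\in H$. The estimator $\hat f_{n,\lambda}$ exists, is
unique, and is a measurable function of the data.
\end{theorem}

We recall how the estimator is computed, although the proofs do not use
this. Let $\psi_z\in H$ represent the functional $f\mapsto(Af)(z)$. The
orthogonal projection onto the span of $\psi_{Z_1},\dots,\psi_{Z_n}$
preserves every $(Af)(Z_i)$ and shortens every $f$ outside that span. Thus
$\hat f_{n,\lambda}=\sum_i\alpha_i\psi_{Z_i}$, where $\alpha$ minimizes
$\frac1n\sum_iL(Z_i,Y_i,(M\alpha)_i)+\lambda\alpha^{\mathsf T}M\alpha$ and
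$M$ is the Gram matrix of the $\psi_{Z_i}$. This is the empirical
representer theorem of \citet[Theorem 2.3]{Hable}, with its usual proof.

\section{Consistency and Rate of Convergence}\label{sec-results}

\begin{theorem}\label{thm-consistency}
Under Assumptions \ref{ass-setting} and \ref{ass-loss}, suppose that $\R$
has a minimizer $f^*\in H$. Then $\R$ has a minimizer $f_{A,P}$ of smallest
norm such that, for every sequence $(\lambda_n)\subset(0,\infty)$ with
\begin{equation}\label{lambda}
  \lambda_n\to0\qquad\text{and}\qquad\lambda_n\sqrt n\to\infty,
\end{equation}
we have
\[
  \big\|\hat f_{n,\lambda_n}-f_{A,P}\big\|\;\longrightarrow\;0
  \qquad\text{in probability.}
\]
\end{theorem}

Hable requires $\lambda_n^{1+p/2}\sqrt n\to\infty$, which implies
(\ref{lambda}) for null sequences. The condition $\lambda_n\to0$ is missing
from the printed statement of his Theorem 3.1, but it is assumed in both
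results from which he deduces it (his Theorems 6.3 and 6.5). The statement
is false without it; see Section \ref{sec-examples}. In view of the general
theory of \citet{CSV}, no priority is claimed for dropping the exponent $p$.

The same hypotheses give a rate for the risk.

\begin{theorem}\label{thm-risk}
Under the hypotheses of Theorem \ref{thm-consistency}, including
(\ref{lambda}),
\[
  \R\big(\hat f_{n,\lambda_n}\big)-\R^*\;=\;O_P(\lambda_n).
\]
\end{theorem}

Theorem 3.2 of \citet{Hable} asserts that $a_n$ times this difference tends
to zero in probability if $a_n\to\infty$, $a_n\lambda_n\to0$, and
$a_n/(\lambda_n^{1+p/2}\sqrt n)\to0$. These conditions imply (\ref{lambda}),
so that theorem follows. We obtain every rate slower than $n^{-1/2}$, in
place of every rate slower than $n^{-1/(4+p)}$.

\medskip
Rates for the estimator itself need more structure, which we take from
\citet{Hable}.

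\medskip
\textit{Loss function $L$.}
Let $L(z,y,t)=|y-t|$ and $\E|Y|<\infty$. Assumption \ref{ass-loss} then
holds with $b_a=1$.

\medskip
\textit{Inverse regression model.}
Let (\ref{model}) hold with $f_0\in H$ and
$0<\underline c_s\le s\le\overline c_s<\infty$. The error $\varepsilon$ is
independent of $Z$, has median zero, and has a Lebesgue density that is at
least $c_h>0$ on an interval $(-a_h,a_h)$ with $a_h>0$.

\medskip
\textit{Operator $A$.}
Let $P_\Z$ be the law of $Z$, let $A_0:H\to L_2(P_\Z)$ be the operator
induced by $A$, and let $N$ be its null space. For an orthonormal basis
$(e_j)$ of $H$, we have $\sum_j(Ae_j)(z)^2\le\|A\|^2$ for every $z$. So
$A_0$ is a Hilbert--Schmidt operator. It has singular values $\sigma_j>0$
and a corresponding orthonormal basis $(v_j)$ of $N^\perp$, with
\begin{equation}\label{svd}
  \|A_0f\|_{L_2}^2\;=\;\sum_j\sigma_j^2\langle f,v_j\rangle^2
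  \qquad\forall\,f\in H.
\end{equation}
Hable works with $N=\{0\}$. We do not need this restriction.

\begin{theorem}\label{thm-rate}
In this setting, $f_0$ minimizes $\R$ and $A_0f_{A,P}=A_0f_0$. In
particular, $f_{A,P}=f_0$ if $N=\{0\}$. Let $(\lambda_n)$ satisfy
(\ref{lambda}).
\begin{enumerate}
\item[(a)] If $\rho^2:=\sum_j\langle f_{A,P},v_j\rangle^2/\sigma_j^2<\infty$,
then
\[
  \big\|\hat f_{n,\lambda_n}-f_{A,P}\big\|^2
  \;=\;O_P\Big(\lambda_n+\frac1{n\lambda_n^2}\Big).
\]
\item[(b)] If $x\in\X$ and $\rho_x^2:=\sum_jv_j(x)^2/\sigma_j^2<\infty$, then
\[
  \big(\hat f_{n,\lambda_n}(x)-f_{A,P}(x)\big)^2\;=\;O_P(\lambda_n).
\]
\end{enumerate}
\end{theorem}

Theorem 3.3 of \citet{Hable} asserts that these squared errors are
$o_P(1/a_n)$ if $a_n\to\infty$ and $a_n/(n\lambda_n^2)\to0$, provided that
$a_n\lambda_n^{1/2}\to0$ in (a) and $a_n\lambda_n\to0$ in (b). Both
assertions follow at once. In (a), the choice $\lambda_n=n^{-1/3}$ gives the
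rate $n^{-1/3}$, whereas his conditions allow the rates slower than
$n^{-1/5}$. In (b), the threshold moves from $n^{-1/3}$ to $n^{-1/2}$. These
rates are not claimed to be optimal.

\section{Examples}\label{sec-examples}

A sequence $(\lambda_n)$ that violates (\ref{lambda}) already fails in
dimension one. Take $\X=\Z=\{0\}$, $\Y=\{-1,1\}$, the constant kernel $1$,
and $A=\mathrm{id}$, so that $H=\mathbb{R}$. Both examples also satisfy
Hable's assumptions.

\medskip
\textit{Too much regularization.}
Let $L(z,y,t)=(y-t)^2$ and $Y=1$. The only risk minimizer is $1$, and
$\hat f_{n,\lambda}=1/(1+\lambda)$. Consistency therefore forces
$\lambda_n\to0$.

\medskip
\textit{Too little regularization.}
Let $L(z,y,t)=|y-t|$ and let $Y$ be uniform on $\{-1,1\}$. On $[-1,1]$ the
empirical risk is $1-t\bar Y_n$, where $\bar Y_n$ is the sample mean. Hence
$\hat f_{n,\lambda}$ is the point of $[-1,1]$ nearest to
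$\bar Y_n/(2\lambda)$. Suppose that $\lambda_n\sqrt n$ is bounded along a
subsequence. By the central limit theorem, the probabilities of
$\hat f_{n,\lambda_n}=1$ and of $\hat f_{n,\lambda_n}=-1$ both have a
positive lower limit along it. So the estimator has no deterministic limit.

\section{Conclusions}

Norm consistency of (\ref{estimator}) follows from the strong convexity of
the penalty and the symmetry of the sample. The operator enters only through
$\|Af\|_\infty\le\|A\|\,\|f\|$, and the kernel does not enter at all. Thus
Theorems \ref{thm-consistency} and \ref{thm-risk} hold in every separable
Hilbert space. By Section \ref{sec-examples}, condition (\ref{lambda})
describes exactly the deterministic sequences that give consistency in all
problems of this kind.

\section{Appendix}

\subsection{Additional Results}

The only tool is the following standard lemma, which we prove for
completeness.

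\begin{lemma}\label{lem-growth}
Let $C\subset H$ be nonempty, closed, and convex, and let $\gamma>0$. Let
$F:C\to[0,\infty)$ be continuous with $F-\gamma\|\cdot\|^2$ convex. Then $F$
has a unique minimizer $g$, and (\ref{growth}) holds for all $f\in C$. If
$F$ depends on the data and $F(f)$ is measurable for each $f$, then $g$ is
measurable.
\end{lemma}

In the next two propositions, $f^*$ is a fixed minimizer of $\R$. The first
one treats the deterministic error.

\begin{proposition}\label{prop-det}
We have $\|f_\lambda\|\le\|f^*\|$ for all $\lambda>0$. As $\lambda\to0$,
the function $f_\lambda$ converges in $H$ to a minimizer $f_{A,P}$ of $\R$
of smallest norm.
\end{proposition}

For the stochastic error, put
\[
  r=\|f^*\|+1,\qquad B=\{f\in H:\|f\|\le r\},\qquad
  K_i=\|A\|\,b_{r\|A\|}(Z_i,Y_i)+2r .
\]
The constant $\kappa=\E K_1^2$ is finite and depends on neither $n$ nor
$\lambda$. Let $g_{n,\lambda}$ minimize the criterion in (\ref{estimator})
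over $B$. By Lemma \ref{lem-growth}, it exists, is unique, and is
measurable.

\begin{proposition}\label{prop-stoch}
For all $n\in\mathbb{N}$ and $\lambda\in(0,1]$,
\begin{equation}\label{key}
  \lambda\,\E\|g_{n,\lambda}-f_\lambda\|^2
  \;\le\;\E\,\R_\lambda(g_{n,\lambda})-\R_\lambda(f_\lambda)
  \;\le\;\frac{\kappa}{n\lambda}
\end{equation}
and
\begin{equation}\label{same}
  \PP\big(\hat f_{n,\lambda}\ne g_{n,\lambda}\big)
  \;\le\;\frac{\kappa}{n\lambda^2}.
\end{equation}
\end{proposition}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-growth} and Theorem
\ref{thm-existence}}]
Let $m=\inf_CF$. For $f,g\in C$ and $t\in(0,1)$, convexity of
$F-\gamma\|\cdot\|^2$ and expansion of the square give
\[
  m\;\le\;F\big(tf+(1-t)g\big)
  \;\le\;tF(f)+(1-t)F(g)-\gamma t(1-t)\|f-g\|^2 .
\]
With $t=\frac12$, this shows that minimizing sequences are Cauchy, so a
minimizer $g$ exists. Insert $F(g)=m$, divide by $t$, and let $t\to0$. This
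gives (\ref{growth}), and hence uniqueness. For measurability, fix a dense
sequence in $C$. The number $m$ is the infimum of $F$ along this sequence,
so the first term with $F<m+1/k$ is a measurable function of the data. By
(\ref{growth}), that term tends to $g$ as $k\to\infty$.

Theorem \ref{thm-existence} is the case $C=H$ and $\gamma=\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop-det}}]
The function $f_\lambda$ minimizes
\[
  J_\lambda(f)\;=\;\frac{\R(f)-\R^*}{\lambda}+\|f\|^2,
\]
and the minimum value satisfies $m(\lambda)\le J_\lambda(f^*)=\|f^*\|^2$.
For $\mu\le\lambda$ we have $J_\lambda\le J_\mu$, so (\ref{growth}) gives
\[
  \|f_\mu-f_\lambda\|^2\;\le\;J_\lambda(f_\mu)-m(\lambda)
  \;\le\;m(\mu)-m(\lambda).
\]
Thus $m(\lambda)$ increases to a finite limit as $\lambda\downarrow0$, and
$f_\lambda$ converges to some $f_{A,P}\in H$ by the Cauchy criterion. The
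bound $m(\lambda)\le\|f^*\|^2$ also gives $\|f_\lambda\|\le\|f^*\|$ and
$\R(f_\lambda)-\R^*\le\lambda\|f^*\|^2$. In the limit,
$\R(f_{A,P})=\R^*$ and $\|f_{A,P}\|\le\|f^*\|$, whichever minimizer $f^*$
was chosen.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop-stoch}}]
Fix $\lambda\in(0,1]$, write $g_n=g_{n,\lambda}$, and put
\[
  \phi_i(f)=L\big(Z_i,Y_i,(Af)(Z_i)\big)+\lambda\|f\|^2,
  \qquad F_n=\phi_1+\dots+\phi_n .
\]
Then $g_n$ minimizes $F_n$ on $B$. On $B$, the function $\phi_i$ is
$K_i$-Lipschitz and bounded by the integrable variable $\phi_i(0)+rK_i$, so
all expectations below are finite. Consider
\[
  \Delta\;=\;\phi_{n+1}(g_n)-\phi_{n+1}(g_{n+1}).
\]

To bound $\Delta$ from above, apply (\ref{growth}) to $F_{n+1}$ and use
$F_n(g_n)\le F_n(g_{n+1})$:
\[
  (n+1)\lambda\|g_n-g_{n+1}\|^2
  \;\le\;F_{n+1}(g_n)-F_{n+1}(g_{n+1})
  \;\le\;\Delta\;\le\;K_{n+1}\|g_n-g_{n+1}\|.
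\]
Hence $\|g_n-g_{n+1}\|\le K_{n+1}/(n\lambda)$, and therefore
$\E\Delta\le\kappa/(n\lambda)$.

To bound $\E\Delta$ from below, note that $g_n$ is independent of
$(Z_{n+1},Y_{n+1})$, so $\E\,\phi_{n+1}(g_n)=\E\,\R_\lambda(g_n)$. Moreover,
$g_{n+1}$ is a symmetric function of the $n+1$ observations, and
$f_\lambda\in B$. Therefore
\[
  \E\,\phi_{n+1}(g_{n+1})\;=\;\frac{\E F_{n+1}(g_{n+1})}{n+1}
  \;\le\;\frac{\E F_{n+1}(f_\lambda)}{n+1}\;=\;\R_\lambda(f_\lambda).
\]
Together with (\ref{growth}) for $\R_\lambda$, this yields
\[
  \E\Delta\;\ge\;\E\,\R_\lambda(g_n)-\R_\lambda(f_\lambda)
  \;\ge\;\lambda\,\E\|g_n-f_\lambda\|^2,
\]
and (\ref{key}) is proved.

Finally, $\|f_\lambda\|\le r-1$. So if $\|g_n-f_\lambda\|<1$, then $g_n$ is
an interior point of $B$. It is then a local, and hence global, minimizer of
the convex function $F_n$, that is, $g_n=\hat f_{n,\lambda}$. Now
(\ref{same}) follows from (\ref{key}) and Markov's inequality.
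\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-consistency}}]
Eventually $\lambda_n\le1$. Since $n\lambda_n^2\to\infty$, the bounds
(\ref{key}) and (\ref{same}) give
$\|\hat f_{n,\lambda_n}-f_{\lambda_n}\|\to0$ in probability. By Proposition
\ref{prop-det}, $\|f_{\lambda_n}-f_{A,P}\|\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-risk}}]
We have $\R\le\R_\lambda$ and
$\R_\lambda(f_\lambda)\le\R^*+\lambda\|f^*\|^2$. For $\lambda\le1$,
(\ref{key}) therefore gives
\begin{equation}\label{risk}
  \E\big[\R(g_{n,\lambda})-\R^*\big]
  \;\le\;\lambda\Big(\|f^*\|^2+\frac{\kappa}{n\lambda^2}\Big).
\end{equation}
For $\lambda=\lambda_n$, the right side is $O(\lambda_n)$. Apply Markov's
inequality and (\ref{same}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-rate}}]
As in \citet{Hable}, we combine a quadratic lower bound for the excess risk
with the Cauchy--Schwarz inequality. Put
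\[
  r=\|f_0\|+1,\qquad \delta=a_h\underline c_s,\qquad
  T=\max\{\delta,2r\|A\|\},\qquad c=\frac{c_h\delta}{\overline c_sT}.
\]
Fix $z$, and let $G$ be the distribution function of
$\eta=s(z)\varepsilon$. Then $G(0)=\frac12$, and $\eta$ has density at least
$c_h/\overline c_s$ on $(-\delta,\delta)$. So $2G(u)-1$ has the sign of $u$,
and $|2G(u)-1|\ge2c|u|$ for $|u|\le T$. By Fubini's theorem,
\[
  \E\big(|\eta-t|-|\eta|\big)\;=\;\int_0^t\big(2G(u)-1\big)\,du .
\]
This is nonnegative for all $t$ and at least $ct^2$ for $|t|\le T$. Take
$t=(A(f-f_0))(z)$ and integrate over $z$. It follows that $f_0$ minimizes
$\R$, so we may define $B$ and $\kappa$ with $f^*=f_0$. It also follows that
$\R(f)-\R^*\ge c\|A_0(f-f_0)\|_{L_2}^2$ on $B$. The choice $f=f_{A,P}$ gives
$A_0f_{A,P}=A_0f_0$. Writing $d=g_{n,\lambda}-f_{A,P}$, we obtain
\begin{equation}\label{margin}
  c\,\|A_0d\|_{L_2}^2\;\le\;\R(g_{n,\lambda})-\R^* .
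\end{equation}

Next we show that $d\in N^\perp$ almost surely. For $f\in N$, the continuous
function $Af$ vanishes on the support of $P_\Z$, which almost surely
contains all $Z_i$. Hence the orthogonal projection onto $N^\perp$ preserves
the risk and, almost surely, the empirical risk. Since it shortens every
vector outside $N^\perp$, both $f_{A,P}$ and $g_{n,\lambda}$ lie in
$N^\perp$. Thus $d=\sum_j\langle d,v_j\rangle v_j$, and (\ref{svd}) and the
Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
  |\langle f_{A,P},d\rangle|\le\rho\,\|A_0d\|_{L_2}\ \text{ in case (a)},
  \qquad
  |d(x)|\le\rho_x\|A_0d\|_{L_2}\ \text{ in case (b)}.
\end{equation}

Let $\lambda\le1$. In case (a), (\ref{margin}) and (\ref{cs}) yield
\begin{align*}
  \R_\lambda(g_{n,\lambda})-\R_\lambda(f_{A,P})
  &=\R(g_{n,\lambda})-\R^*+2\lambda\langle f_{A,P},d\rangle+\lambda\|d\|^2\\
  &\ge c\|A_0d\|_{L_2}^2-2\lambda\rho\|A_0d\|_{L_2}+\lambda\|d\|^2
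  \;\ge\;\lambda\|d\|^2-\frac{\lambda^2\rho^2}{c}.
\end{align*}
By (\ref{key}) and $\R_\lambda(f_\lambda)\le\R_\lambda(f_{A,P})$, the left
side has mean at most $\kappa/(n\lambda)$. So
\[
  \E\|d\|^2\;\le\;\frac{\rho^2\lambda}{c}+\frac{\kappa}{n\lambda^2}.
\]
In case (b), (\ref{cs}), (\ref{margin}), and (\ref{risk}) yield
\[
  \E\,d(x)^2\;\le\;\frac{\rho_x^2\lambda}{c}
  \Big(\|f_0\|^2+\frac{\kappa}{n\lambda^2}\Big).
\]
In both cases, take $\lambda=\lambda_n$ and apply Markov's inequality and
(\ref{same}).
\end{proof}

\end{document}
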